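# Does depth or width set the capacity of near-identity ResNets?

Claude

*Autonomous unpublished manuscript*

## Abstract

Yun, Sra and Jadbabaie showed that ReLU residual networks (ResNets) with small Frobenius norms in each block have a Rademacher complexity bound independent of their size. That bound does not say how large the class is, or whether depth adds anything to it. We determine its metric entropy for all depths and all widths of the residual stream at once. For inputs in $[0,1]^d$ with $d\ge3$ and a stream of width $D$, the best $L^1$ accuracy with which $N$ bits can describe these networks is
$$N^{-\frac12-\frac3{2d}+o(1)}\,\min\{D,N^{\kappa/d}\}^{1/2},\qquad \kappa=\frac{2d-2}{2d+1},$$
at every depth from two to infinity. At fixed stream width, infinitely many blocks therefore have the same exponent as one hidden layer. A wider stream enlarges the class up to a critical width, and two blocks realize the whole gain. We deduce the minimax rate of regression in $L^1$ for every depth and width. We also show that least squares over these networks is polynomially faster, in the worst case, than every estimator that is linear in the labels.

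## 1 Introduction

ResNets [1] are trained with far more parameters than samples, and they keep working as blocks are added. A common explanation is that the size of the weights, rather than their number, controls the set of functions within reach. To make this explanation quantitative, one needs to know how large that set is.

Yun, Sra and Jadbabaie [2], extending Shamir [3], compared deep ResNets with linear predictors. They paid particular attention to the **near-identity region**, studied earlier in [4, 5]. For $L$ blocks $h\mapsto h+V_l\sigma(U_lh)$ with Frobenius norms $O(1/\sqrt L)$, they bounded the Rademacher complexity on $n$ samples by $O(1/\sqrt n)$, regardless of depth and width. They stressed that this class is not trivial. Their bound, however, has the same order for linear predictors, for one block and for infinitely many blocks. This leaves a basic question: *how much richer than a shallow model is a deep near-identity ResNet, and which part of the architecture is responsible?*

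For one hidden layer the size of the class is known. Siegel and Xu [6] proved that $N$ bits describe a bounded-norm shallow ReLU network to $L^2$ accuracy of order $N^{-1/2-3/(2d)}$, and no better. Parhi and Nowak [7] obtained the corresponding minimax rate and showed that linear methods miss it.

For deep networks, one line of work proves norm-based complexity bounds [8, 9] and builds the associated function spaces [10, 11, 12, 13]. Some functions have finite deep norm and infinite shallow norm [14]. Another line treats deep ResNets as differential equations whose weights vary regularly with depth [15]. To our knowledge, these results do not determine the entropy exponent of the class in [2], or its dependence on the stream width.

### 1.1 Summary of contributions

Section 3 gives two motivating examples. Section 4 contains the main result.

▶ We determine the $L^1$ entropy numbers of norm-bounded ResNets up to a factor $N^{o(1)}$, uniformly in depth, block width and stream width. No regularity of the weights across depth is assumed. Up to the critical stream width, the result also holds in $L^2$.

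▶ As a consequence, no number of blocks compensates for a polynomially narrower stream.

Section 5 turns to learning.

▶ We find the minimax rate of regression for every depth and stream width. Least squares attains it up to the critical width.

▶ At every depth and width, least squares has a strictly better worst-case exponent than any linear estimator.

## 2 Preliminaries

Fix an input dimension $d\ge3$ and a budget $\rho>0$. The letters $c,C$ denote positive constants that depend only on $d$ and $\rho$. A factor $N^{o(1)}$ is one bounded by $C_\eta N^\eta$ for every $\eta>0$, where $C_\eta$ depends only on $d,\rho,\eta$. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the norm of $L^p([0,1]^d)$.

Let $\sigma(t)=\max\{t,0\}$. A ResNet with $L$ blocks and **stream width** $D\ge d+2$ computes
$$h_0(x)=(x,1,0,\dots,0)\in\mathbb R^D,\qquad h_l=h_{l-1}+V_l\,\sigma(U_lh_{l-1}),\qquad f=w^Th_L .$$
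The constant coordinate provides biases. Each block may have any number of neurons. Let $\mathcal F_{L,D}$ be the class of such functions on $[0,1]^d$ with
$$\|w\|\le1,\qquad \sum_{l=1}^L\|V_l\|_F\|U_l\|_F\le\rho,$$
and let $\mathcal F_{\infty,D}=\bigcup_L\mathcal F_{L,D}$. All these functions are $e^\rho$-Lipschitz and bounded by $e^\rho\sqrt{d+1}$.

Let $u_i$ be the rows of $U_l$ and $v_i$ the columns of $V_l$. Over all rescalings of the neurons that preserve the block, the least value of $\|V_l\|_F\|U_l\|_F$ is $\sum_i\|u_i\|\|v_i\|$. We call this the **cost** of the block. By the same rescaling, the weight decay constraint $\frac12\sum_l(\|V_l\|_F^2+\|U_l\|_F^2)\le\rho$ defines the same class.

The near-identity class of [2] is the subclass given by
$$\|V_l\|_F,\ \|U_l\|_F\le\sqrt{\rho/L}\quad\text{for all } l. \tag{1}$$
Networks without any padding of the input are contained in $\mathcal F_{L,d+2}$.

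## 3 Motivating examples

The first example shows that stream width is useless without a second block. The second shows what a second block can do with it.

### 3.1 One block cannot use a wide stream

**Proposition 1.** *For every $D\ge d+2$, we have $\mathcal F_{1,D}=\mathcal F_{1,d+2}$.*

*Proof.* Rotate the padding coordinates so that $w$ uses only one of them. The others are zero when the block reads them, and the output ignores them. Deleting them increases no norm. ∎

### 3.2 A second block can bend ridges

The following count is informal. Appendix A turns it into a proof.

For a smooth bump $\psi$, the ridge $\psi(\omega(\vartheta\cdot x-b))$ lives on a slab of thickness about $1/\omega$ and costs about $\omega$. Roughly $\omega^d$ such ridges are nearly orthogonal. Within a fixed budget, the signs of $M$ ridges store $M$ bits in a function of size $\omega^{-3/2}M^{-1/2}$. Taking $N=M=\omega^d$ gives the shallow rate.

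Now let a first block write $q$ features into the stream. Each ridge in the second block can add its own combination of these features to its argument, which bends its slab. A ridge then carries $q$ bits. Only $M=N/q$ ridges are needed, so the function becomes $\sqrt q$ times larger.

This gain has a limit. To be distinguishable on a hyperplane, the features need frequency $\Omega=q^{1/(d-1)}$. To move a slab by its own thickness, they need size $1/\omega$. Writing them costs $q\,\Omega^{3/2}/\omega$, which is affordable only when $q\lesssim\omega^{(2d-2)/(2d+1)}$.

## 4 The stream width determines the entropy

Our main theorem says that no construction, at any depth, improves on this one by a polynomial factor.

### 4.1 Problem setup

The **entropy number** $e_N(\mathcal F)_p$ is the infimum of the radii at which $2^N$ balls of $L^p([0,1]^d)$ cover $\mathcal F$. Define
$$\kappa=\frac{2d-2}{2d+1},\qquad \varepsilon_N=N^{-\frac12-\frac3{2d}}\min\{D,N^{\kappa/d}\}^{1/2}.$$
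Let $\bar\varepsilon_N$ be the same quantity with $\bar\kappa=(d-1)/d$ in place of $\kappa$.

### 4.2 Theorem statement and discussion

**Theorem 2.** *For all $2\le L\le\infty$, $D\ge d+2$ and $N\ge1$,*
$$c\,\varepsilon_N\le e_N(\mathcal F_{L,D})_1\le N^{o(1)}\varepsilon_N,\qquad e_N(\mathcal F_{L,D})_2\le N^{o(1)}\bar\varepsilon_N .$$
*For every finite $L\ge2$, the same bounds hold for the subclass (1).*

The lower bound is proved in Appendix A and the upper bounds in Appendix B.

At fixed stream width, which includes the unpadded architecture of [2], the exponent is that of one hidden layer. This remains true for all uniform limits of deeper and deeper networks. Widening the stream increases $e_N$ like $\sqrt D$ until $D=N^{\kappa/d}$, and has no polynomial effect afterwards.

For example, when $d=3$ the rate moves from $N^{-1}$ to $N^{-19/21}$. Through Sudakov's inequality, the bound of [2] gives $N^{-1/2}$, although with the advantage of dimension-free constants.

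When $D\le N^{\kappa/d}$ we have $\bar\varepsilon_N=\varepsilon_N$, so the theorem is also sharp in $L^2$. For wider streams our $L^2$ bounds do not match. They differ by at most $N^{1/(4d^2)+o(1)}$.

The upper bound does not follow from covering the blocks one at a time. A block is a shallow network in $D$ variables, so that approach gives the exponent $\frac12+\frac3{2D}$ and a cost that grows with $L$. Our proof has three ingredients.

1. ReLU preserves a bound on the local oscillation of the gradient. This concentrates the fine-scale energy of every neuron, however deep, as if it lay near a hypersurface.
2. At each spatial scale, it suffices to record a few principal directions of the stream. What remains has small Gaussian width.
3. This remainder grows by only a constant factor per nonlinearity, and Picard iteration reduces any depth to $O(\log N/\log\log N)$ nested nonlinearities.

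The theorem yields a hierarchy in the stream width.

**Corollary 3.** *Fix $\eta\in(0,1)$ and $\rho'>0$. For all large $D$, some $f\in\mathcal F_{2,D}$ has $L^1$ distance at least $cD^{-(d+3-\kappa)/(2\kappa)}$ from every ResNet of any depth with budget $\rho'$ and stream width at most $D^{1-\eta}$.*

*Proof.* Take $N=\lceil D^{d/\kappa}\rceil$. The entropy number of $\mathcal F_{2,D}$ is at least $c\varepsilon_N$, and that of the narrower class is at most $D^{-\eta/2+o(1)}\varepsilon_N$. If every member of one class is within $r$ of another class, its entropy number exceeds that of the other by at most $r$. ∎

## 5 Learning rates in the near-identity region

We observe $y_i=f^*(x_i)+\xi_i$ for $i=1,\dots,n$. The $x_i$ are uniform on $[0,1]^d$, the $\xi_i$ are standard Gaussian, and all are independent.

### 5.1 Minimax rate

Define
$$\delta_n=n^{-\frac{d+3}{4d+6}}\,\min\big\{D,\ n^{\frac{\kappa}{2d+3-\kappa}}\big\}^{\frac d{4d+6}},$$
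and let $\bar\delta_n$ be the same quantity with $\bar\kappa$ in place of $\kappa$.

**Theorem 4.** *Let $2\le L\le\infty$ and $D\ge d+2$.*

*(a) With the infimum taken over all estimators,*
$$c\,\delta_n\le\inf_{\hat f}\sup_{f^*\in\mathcal F_{L,D}}\mathbb E\|\hat f-f^*\|_1\le n^{o(1)}\delta_n .$$

*(b) If $\hat f$ minimizes the empirical mean squared error over $\mathcal F_{L,D}$ to within $1/n$, then $\mathbb E\|\hat f-f^*\|_2\le n^{o(1)}\bar\delta_n$ for every $f^*\in\mathcal F_{L,D}$.*

The proof is in Appendix C. Adding blocks beyond the second never changes the minimax exponent. For $D\le n^{\kappa/(2d+3-\kappa)}$, least squares attains that exponent in both $L^1$ and $L^2$.

### 5.2 Comparison with linear predictors

An estimator is **linear** if $\hat f(x)=\sum_iy_i\beta_i(x)$, where the functions $\beta_i$ may depend on the inputs but not on the labels. This includes ridge regression on any fixed features or kernel. The next result is an $L^1$ version of the limitation found in [7]. It is proved in Appendix D.

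**Proposition 5.** *Every linear estimator satisfies $\sup_{f^*\in\mathcal F_{1,D}}\mathbb E\|\hat f-f^*\|_1\ge c\,n^{-2/(d+4)}$.*

For every $D$ we have $\bar\delta_n\le n^{-(d+2)/(4d+4)}$, and $\frac{d+2}{4d+4}>\frac2{d+4}$ when $d\ge3$. So least squares over ResNets of unlimited depth and width, facing targets of unlimited depth and width, is polynomially faster than any linear estimator facing one-block targets.

## 6 Conclusion

Under a fixed weight budget, the entropy of a ReLU ResNet is governed by the width of its stream. A second block is needed to use that width, and further blocks contribute only a subpolynomial factor. The same holds for the minimax rate.

These results concern a fixed dimension $d\ge3$ and uniform inputs, and they do not address whether gradient methods find a least squares solution. The case $d=2$ and the exact $L^2$ exponent beyond the critical width remain open.

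## References

[1] K. He, X. Zhang, S. Ren, J. Sun. Identity mappings in deep residual networks. ECCV, 2016.

[2] C. Yun, S. Sra, A. Jadbabaie. Are deep ResNets provably better than linear predictors? NeurIPS, 2019.

[3] O. Shamir. Are ResNets provably better than linear predictors? NeurIPS, 2018.

[4] M. Hardt, T. Ma. Identity matters in deep learning. ICLR, 2017.

[5] P. Bartlett, S. Evans, P. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.

[6] J. Siegel, J. Xu. Sharp bounds on the approximation rates, metric entropy, and $n$-widths of shallow neural networks. arXiv:2101.12365.

[7] R. Parhi, R. Nowak. Near-minimax optimal estimation with shallow ReLU neural networks. IEEE Trans. Inf. Theory, 2023.

[8] N. Golowich, A. Rakhlin, O. Shamir. Size-independent sample complexity of neural networks. COLT, 2018.

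[9] A. Barron, J. Klusowski. Complexity, statistical risk, and metric entropy of deep nets using total path variation. Preprint, 2019.

[10] W. E, C. Ma, L. Wu. The Barron space and the flow-induced function spaces for neural network models. Constr. Approx., 2022.

[11] W. E, S. Wojtowytsch. On the Banach spaces associated with multi-layer ReLU networks. arXiv:2007.15623.

[12] R. Parhi, R. Nowak. What kinds of functions do deep neural networks learn? SIAM J. Math. Data Sci., 2022.

[13] J. Nakhleh, R. Nowak. Deep neural variation spaces: a unifying perspective on depth and complexity. arXiv:2607.05546.

[14] G. Ongie, R. Willett, D. Soudry, N. Srebro. A function space view of bounded norm infinite width ReLU nets: the multivariate case. ICLR, 2020.

[15] P. Marion. Generalization bounds for neural ordinary differential equations and deep residual networks. NeurIPS, 2023.

[16] E. Candès. Harmonic analysis of neural networks. Appl. Comput. Harmon. Anal., 1999.

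[17] J. L. Rubio de Francia. Factorization theory and $A_p$ weights. Amer. J. Math., 1984.

[18] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[19] M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

[20] G. Savaré. On the regularity of the positive part of functions. Nonlinear Anal., 1996.

[21] Y. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. Ann. Statist., 1985.

## Appendix A. Proof of Theorem 2: lower bound

We prove a packing statement, which is also needed for Theorem 4.

**Proposition 6.** *The class $\mathcal F_{2,D}$ contains $2^{N+1}$ functions with $L^2$ norms at most $C\varepsilon_N$ and pairwise $L^1$ distances at least $c\varepsilon_N$. So does the subclass (1), for every $L\ge2$.*

Let $\psi$ be the $d$-th derivative of a nonzero function in $C_c^\infty(-1,1)$. Put $B=\sqrt d+1$ and normalize so that $\int(\psi')^2=2B$. A **random ridge of frequency** $\omega\ge1$ is
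$$r(x)=\omega^{1/2}\psi'(\omega(\vartheta\cdot x-b)),$$
where $\vartheta$ is uniform on the unit sphere and $b$ is independent and uniform on $[-B,B]$. On the cube, $\mathbb E\,r(x)^2=1$ and $r(x)^2\le C\omega$. The first part of the next lemma is the usual ridgelet computation [16].

**Lemma 7.** *For $F\in L^2([0,1]^d)$, we have $\mathbb E\langle F,r\rangle^2\le C\omega^{-d}\|F\|_2^2$. If $F$ is supported in a slab of thickness $t$, then also $\mathbb E\langle F,r\rangle^2\le Ct\,\omega^{1-d}\|F\|_2^2$.*

*Proof.* Extend $F$ by zero. Our choice of $\psi$ gives $|\widehat{\psi'}(s)|^2|s|^{1-d}\le C/(1+s^2)$. By Plancherel's theorem in $b$, the Fourier slice theorem and polar coordinates,
$$\mathbb E\langle F,r\rangle^2\le \frac C\omega\int|\hat F(\zeta)|^2\,\big|\widehat{\psi'}(\|\zeta\|/\omega)\big|^2\|\zeta\|^{1-d}\,d\zeta\le C\omega^{-d}\int\frac{|\hat F(\zeta)|^2}{1+\|\zeta\|^2/\omega^2}\,d\zeta .$$
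This proves the first claim. For the second, let $\zeta_1$ be the frequency normal to the slab. Cauchy–Schwarz and Plancherel give $\int|\hat F(\zeta_1,\zeta')|^2d\zeta'\le Ct\|F\|_2^2$ for every $\zeta_1$. Finally, $\int(1+\zeta_1^2/\omega^2)^{-1}d\zeta_1=\pi\omega$. ∎

*Proof of Proposition 6.* Let $\omega\ge1$. For a small constant $c_0\le1$, put
$$q=\lfloor\min\{D-d-2,\ c_0\omega^\kappa\}\rfloor,\qquad\Omega=q^{1/(d-1)},$$
and draw independent ridges $p_1,\dots,p_q$ of frequency $\Omega$. If this gives $q=0$, use $q=1$ and $p_1\equiv1$ instead. In both cases $q\asymp\min\{D,\omega^\kappa\}$. Independently, draw $M=\lceil\omega^d/q\rceil$ ridges $r_m=\omega^{1/2}\psi'(z_m)$ of frequency $\omega$, where $z_m=\omega(\vartheta_m\cdot x-b_m)$.

**Step 1: the products are nearly orthogonal.** Let $A_{ma}=(Mq)^{-1/2}r_mp_a$, and let $\Sigma$ be the Gram matrix of these functions. Write
$$v=\sum_{m,a}A_{ma}^2=v_rv_p,\qquad v_r=\frac1M\sum_mr_m^2,\qquad v_p=\frac1q\sum_ap_a^2 .$$
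At each point, $v_r$ and $v_p$ are independent. Each is a sum of independent terms in $[0,C]$ with total mean $1$, because $M\ge\omega$ and $q\ge\Omega$. Their moments of each fixed order are therefore bounded. In particular, $\mathbb E\operatorname{tr}\Sigma=\mathbb E\int v=1$ and $\mathbb E\int v^2\le C$.

Next we bound $\mathbb E\operatorname{tr}\Sigma^2=(Mq)^{-2}\sum\mathbb E\langle r_mp_a,r_{m'}p_{a'}\rangle^2$. There are three kinds of terms.

- If $m\ne m'$, apply the first part of Lemma 7 to $r_m$. These terms contribute at most $C\omega^{-d}\,\mathbb E\int v_p^2\le C\omega^{-d}$.
- If $m=m'$ and $a\ne a'$, apply the second part to $p_a$ and $F=r_m^2p_{a'}$. Here $t=2/\omega$ and $\mathbb E\|F\|_2^2\le C\omega$, so each expectation is at most $C\Omega^{1-d}=C/q$. These terms contribute at most $C/(Mq)$.
- If $m=m'$ and $a=a'$, let $\chi$ be the angle between the two directions. The two slabs meet the cube in volume at most $C/(\omega\Omega\sin\chi)$, so $\int r_m^2p_a^2\le C/\sin\chi$. Given the directions, this integral has mean $1$. Its second moment is thus at most $C\,\mathbb E[1/\sin\chi]\le C$, since $d\ge3$. When $p_1\equiv1$ the integral itself is at most $C$. These terms contribute at most $C/(Mq)$.

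Hence $\mathbb E\operatorname{tr}\Sigma^2\le C\omega^{-d}$.

**Step 2: bent ridges.** Let $g=(g_{ma})$ be an independent standard Gaussian array with rows $g_m$, and put $P_m=q^{-1/2}\sum_ag_{ma}p_a$. For a constant $\tau\in(0,1)$ chosen below, define
$$Y_g=\sum_{m,a}g_{ma}A_{ma}=\frac1{\sqrt M}\sum_mr_mP_m,\qquad 
\tilde Y_g=\frac{\sqrt\omega}{2\tau\sqrt M}\sum_m\big[\psi(z_m+\tau P_m)-\psi(z_m-\tau P_m)\big].$$
Taylor's formula and Minkowski's inequality give
$$\int|\psi(z+s)-\psi(z-s)-2s\psi'(z)|^2\,dz\le Cs^6\qquad\text{for all } s.$$
Fix $x$. The variable $z_m(x)$ has density at most $C/\omega$ and is independent of $P_m(x)$. Also $\mathbb EP_m(x)^6=15\,\mathbb Ev_p(x)^3\le C$. The $M$ summands of $\tilde Y_g-Y_g$ are uncorrelated, because the $m$-th is odd in $g_m$. Therefore $\mathbb E\|\tilde Y_g-Y_g\|_2^2\le C\tau^4$.

By the Paley–Zygmund inequality, $\operatorname{tr}\Sigma\ge\frac12$ with probability at least $c$. Markov's inequality then lets us fix the ridges so that
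$$\operatorname{tr}\Sigma\ge\tfrac12,\quad \int v^2\le C_1,\quad\operatorname{tr}\Sigma^2\le C_1\omega^{-d},\quad\mathbb E_g\|\tilde Y_g-Y_g\|_2^2\le C_1\tau^4,$$
where $C_1$ does not depend on $\tau$.

**Step 3: packing.** Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue at most $4C_1\omega^{-d}$. The remaining eigenvalues sum to at most $\frac14$. Thus $v_0(x)=\operatorname{Var}Y_{\Pi g}(x)$ satisfies $v_0\le v$ and $\int v_0\ge\frac14$. Hölder's inequality gives
$$\int v_0^{1/2}\ge\Big(\int v_0\Big)^{3/2}\Big(\int v_0^2\Big)^{-1/2}.$$
So $\mathbb E\|Y_{\Pi g}\|_1\ge2c_1$ for a constant $c_1$ independent of $\tau$.

For any $y\in L^1$, symmetry gives $\mathbb E\|Y_{\Pi g}-y\|_1\ge2c_1$. This norm is $C\omega^{-d/2}$-Lipschitz in $g$. Conditioning on $(I-\Pi)g$ and using Gaussian concentration, we obtain
$$\mathbb P(\|Y_g-y\|_1\le c_1)\le e^{-c\omega^d}\qquad\text{for every }y. \tag{2}$$

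Fix $\tau$ small enough. With probability at least $\frac12$,
$$\|\tilde Y_g-Y_g\|_2\le c_1/4,\qquad\|Y_g\|_2\le C,\qquad\frac1M\sum_m\frac{\|g_m\|}{\sqrt q}\le C. \tag{3}$$
Take a maximal family of arrays satisfying (3) whose functions $Y_g$ are more than $c_1$ apart in $L^1$. By (2) it has at least $\frac12e^{c\omega^d}$ members. The corresponding $\tilde Y_g$ are at least $c_1/2$ apart. Choose $\omega=(CN)^{1/d}$ so that there are at least $2^{N+1}$ of them.

**Step 4: realization.** We have $\psi(z)=\int\psi''(s)\sigma(z-s)\,ds$. Using Riemann sums, a block can therefore add $\lambda\psi(u^Th)$ to a stream coordinate at cost $C|\lambda|(1+\|u\|)$, with arbitrarily small uniform error.

The first block writes the functions $p_a/\omega$ into $q$ padding coordinates. Its cost is at most $Cq\,\Omega^{3/2}/\omega=Cq^{1/\kappa}/\omega\le\rho/3$, provided $c_0$ is small. If $p_1\equiv1$, we use the constant coordinate and omit this block.

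Now $z_m\pm\tau P_m=u^Th_1$ with $\|u\|\le C\omega(1+\|g_m\|/\sqrt q)$. By (3), the second block can write $\lambda\tilde Y_g$ into one more padding coordinate at cost $C\lambda\,\omega^{3/2}\sqrt M$. This is at most $\rho/3$ for
$$\lambda=c\,\omega^{-3/2}M^{-1/2}\asymp\varepsilon_N .$$
Let $w$ read that coordinate. This proves the claim for $\mathcal F_{2,D}$.

Neither block reads a coordinate that it writes. Each can therefore be split into $\lfloor L/2\rfloor\ge L/3$ equal blocks of cost at most $\rho/L$. After rescaling the neurons, (1) holds. ∎

## Appendix B. Proof of Theorem 2: upper bounds

### B.1 Notation and a structural statement

Let $J$ be a large integer. Let $X\subset[0,1)^d$ be a set of at most $2^{d(d+2)J}$ points, with uniform probability measure $\nu$. In this appendix, $\|\cdot\|_p$ refers to $\nu$.

Let $\mathcal D_j$ be the partition of $[0,1)^d$ into dyadic cubes of side $2^{-j}$, and let $E_j$ be the conditional expectation on $\mathcal D_j$ under $\nu$. We call $X$ **regular** if every $Q\in\mathcal D_j$ with $j\le J$ satisfies
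$$0<\nu(Q)\le2\cdot2^{-jd},\qquad \sup_Q a^2\le\frac{2(1+3d)}{\nu(Q)}\int_Qa^2\,d\nu\quad\text{for all affine } a .$$
The centers of the cubes in $\mathcal D_{(d+2)J}$ form a regular set. From now on $X$ is regular.

Let $\Pi_j$ be the orthogonal projection in $L^2(\nu)$ onto functions that are affine on each cube of $\mathcal D_j$. Put
$$R_j=I-\Pi_j,\qquad\Delta_0=\Pi_0,\qquad\Delta_j=\Pi_j-\Pi_{j-1}.$$
Regularity bounds the kernel of $\Pi_j$, so $|\Pi_jf|\le CE_j|f|$ for $j\le J$.

A **weight** is a function $W:X\to[1,\infty)$ with $E_jW\le4W$ for all $j\le J$. Sums of weights are weights. Define the Hilbert norm $\|f\|_W^2=\int f^2/W\,d\nu$. Cauchy–Schwarz gives $(E_j|f|)^2\le4W\,E_j(f^2/W)$, and hence the first two inequalities below. The third is also Cauchy–Schwarz:
$$\|E_j|f|\|_W\le2\|f\|_W,\qquad\|R_jf\|_W\le C\|f\|_W,\qquad\|f\|_1\le\|W\|_1^{1/2}\|f\|_W. \tag{4}$$

Every function $W_0\ge1$ is dominated by a weight of $L^2$ norm at most $2\|W_0\|_2$. Indeed, following Rubio de Francia [17], take $\sum_{k\ge0}4^{-k}\mathcal M^kW_0$, where $\mathcal Mf=\max_{j\le J}E_j|f|$, and apply Doob's inequality.

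The **Gaussian width** of a set $S$ is $\mathsf G_W(S)=\mathbb E\sup_{f\in S}|\langle\xi,f\rangle_W|$, where $\xi$ is standard Gaussian for $\|\cdot\|_W$. It is subadditive, and it is unchanged by passing to the absolutely convex hull. By the Sudakov–Fernique inequality, it does not increase when $W$ increases.

We treat the two norms together through a parameter $\alpha$. Take $\alpha=\frac32$ for $L^1$ and $\alpha=1$ for $L^2$. Set
$$\kappa_\alpha=\frac{d-1}{d-1+\alpha},\qquad\gamma_j=2^{-3j/2}\min\{D,2^{\kappa_\alpha j}\}^{1/2},$$
so that $\kappa_{3/2}=\kappa$ and $\kappa_1=\bar\kappa$.

**Proposition 8.** *The class $\mathcal F_{\infty,D}$ is a union of at most $\exp(CJ^42^{dJ})$ parts. Each part $\mathcal F'$ has a weight $W$ with*
$$\|W\|_1\le2^{o(J)},\qquad\mathsf G_W(R_J\mathcal F')\le2^{o(J)}\gamma_J .$$
*If $\alpha=1$, then $W\equiv1$.*

### B.2 Gaussian tools

We use three classical facts. Here $S$ is a bounded subset of a finite-dimensional Hilbert space, $\mathsf G(S)$ is its Gaussian width, and $m\ge1$ is an integer.

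- **Sudakov's inequality** [18, §3.3]. The set $S$ splits into at most $2^m$ parts of diameter at most $C\mathsf G(S)/\sqrt m$.
- **Dual Sudakov inequality** [18, §3.3]. Let $T$ be a linear map from a Hilbert space to $\mathbb R^X$ whose coordinate functionals have norm at most $1$. The image of the unit ball splits into at most $2^m$ parts of sup-norm diameter at most $C\sqrt{\log(2|X|)/m}$.
- **Majorizing measure theorem** [19, Ch. 2]. There are nested partitions $\mathcal A_r$ of $S$ with $|\mathcal A_r|\le2^{2^r}$ and $\sup_{f\in S}\sum_{r\ge0}2^{r/2}\operatorname{diam}A_r(f)\le C\mathsf G(S)$. Here $A_r(f)$ is the part containing $f$.

**Lemma 9.** *Let $S$ and $Z$ map a set $\mathcal H$ into $\mathbb R^X$, with $Z$ bounded and $\|S(g)\|_W\le\Lambda$. Let $\beta\ge1$. Suppose that for each $1\le m\le2|X|$, the set $\mathcal H$ splits into at most $2^{\beta m}$ parts, within each of which*
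$$\|S(g)-S(g')\|_W\le C\|Z(g)-Z(g')\|_W+\Lambda/\sqrt m. \tag{5}$$
*Then $\mathsf G_W(S(\mathcal H))\le C\,\mathsf G_W(Z(\mathcal H))+C\sqrt\beta\,\Lambda\log(2|X|)$.*

It is essential that the first term carries no logarithm.

*Proof.* Use the partition with index $\lfloor m/\beta\rfloor$, or the trivial partition if $m<\beta$. This reduces the lemma to $\beta=1$, with $\Lambda$ replaced by $2\sqrt\beta\Lambda$.

Let $\mathcal A_r$ be the partitions of $Z(\mathcal H)$ from the majorizing measure theorem. Intersect the pullback of $\mathcal A_r$ with the given partitions for $m=1,2,4,\dots,2^r$. This gives nested partitions of $\mathcal H$ with at most $2^{2^{r+2}}$ parts. Let $\pi_rg$ be a fixed representative of the part containing $g$. By (5), both $S(g)$ and $S(\pi_{r+1}g)$ lie within
$$\eta_r(g)=C\operatorname{diam}A_r(Z(g))+\Lambda2^{-r/2}$$
of $S(\pi_rg)$.

Telescope from $r=0$ to $r_*=\lceil\log_2|X|\rceil$. The starting points contribute $C\Lambda$. By the generic chaining union bound, the increments contribute $C\sup_g\sum_{r<r_*}2^{r/2}\eta_r(g)$. The remainder contributes at most $\sqrt{|X|}\sup_g\eta_{r_*}(g)\le2^{r_*/2}\sup_g\eta_{r_*}(g)$. Adding these proves the lemma. ∎

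### B.3 Regularity of deep neurons

Let $Q^*$ be the open cube with the same center as $Q$ and three times its side. For a Lipschitz function $f$ on $\mathbb R^d$, define
$$t_Q(f)=\max_{a\le d}\Big(\operatorname*{ess\,sup}_{Q^*}\partial_af-\operatorname*{ess\,inf}_{Q^*}\partial_af\Big),$$
$$\|f\|_*=\sup_{[0,1]^d}|f|+\max_a\|\partial_af\|_{L^\infty(\mathbb R^d)}+\sup_{i\ge0}\ 2^{-i(d-1)}\sum_{Q\in\mathcal D_i}t_Q(f).$$
The next lemma is a sup-norm analogue of the fact that taking positive parts preserves measure-valued Hessians [20].

**Lemma 10.** $\|\sigma(g)\|_*\le C\|g\|_*$.

*Proof.* Only the last term needs proof. Fix $i$ and let $\ell=2^{-i}$. If $g$ has no zero in $Q^*$, then $t_Q(\sigma(g))\le t_Q(g)$. Otherwise $t_Q(\sigma(g))\le2m_Q$, where $m_Q=\max_a\|\partial_ag\|_{L^\infty(Q^*)}$.

Let $x_Q$ be the center of $Q$ and put $s_{Q,a}=(g(x_Q+\ell e_a)-g(x_Q))/\ell$. This quotient lies between the essential infimum and supremum of $\partial_ag$ on $Q^*$. Hence $m_Q\le\max_a|s_{Q,a}|+t_Q(g)$. So if $g$ has a zero in $Q^*$, then either $m_Q\le2t_Q(g)$, or for some $a$,
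$$m_Q\le2|s_{Q,a}|\qquad\text{and}\qquad|g(x_Q)|\le3d\ell\,|s_{Q,a}|.$$
In the latter case we call $Q$ *steep in direction $a$*. It remains to sum $|s_{Q,a}|$ over steep cubes.

Fix $a$ and a row $Q_1,\dots,Q_{2^i}$ of cubes in direction $a$. Write $y_p=g(x_{Q_p})$ and $s_p=s_{Q_p,a}$. Then $y_{p+1}-y_p=\ell s_p$ and $|s_p-s_{p-1}|\le t_{Q_p}(g)$.

Suppose $p$ and $p'\ge p+12d$ are steep, and let $T=\sum_{p<k\le p'}t_{Q_k}(g)$. If $|s_p|>T$, then
$$12d\ell(|s_p|-T)\le|y_{p'}-y_p|\le3d\ell(2|s_p|+T).$$
So $|s_p|\le\frac52T$ in all cases. Apply this to consecutive steep indices in each residue class modulo $12d$, and bound the last one by $\|\partial_ag\|_{L^\infty}$. The row contributes at most $C\sum_pt_{Q_p}(g)+C\|g\|_*$. Summing over the $d\,2^{i(d-1)}$ rows finishes the proof. ∎

**Lemma 11.** *If $\|f\|_*\le1$ and $0\le i\le j\le J$, then*
$$\|R_jf\|_\infty\le C2^{-j},\qquad\|R_jf\|_1\le C4^{-j},\qquad\|R_jf\|_2\le C2^{-3j/2},$$
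$$\sum_{Q\in\mathcal D_i}\|1_QR_jf\|_2\le C\,2^{-3j/2}\,2^{i(d-1)/2}. \tag{6}$$
*The first three bounds also hold for $\Delta_jf$.*

*Proof.* On $Q\in\mathcal D_j$, the function $f$ is within $C2^{-j}t_Q(f)$ of an affine function. Hence $|R_jf|\le C2^{-j}t_Q(f)$ there. This gives the first two bounds, and together they give the third.

Since $t_Q$ does not decrease when $Q$ is replaced by an ancestor, each $Q\in\mathcal D_i$ satisfies $\|1_QR_jf\|_2^2\le C2^{-j}t_Q(f)\|1_QR_jf\|_1$. Cauchy–Schwarz now gives (6). Finally, $\Delta_j=R_{j-1}-R_j$ for $j\ge1$, and $|\Delta_0f|\le C$. ∎

### B.4 Reducing the depth

Consider a network of any depth. Discard trivial neurons and rescale the others so that $\|u_i\|=1$. Then $\sum_i\|v_i\|\le\rho$, where the sum runs over all blocks.

In the order of the blocks, assign to the neurons consecutive subintervals of $[0,1]$ of lengths $\|v_i\|/\rho$. On the interval of neuron $i$, set $u_t=u_i$ and $v_t=\rho v_i/\|v_i\|$, and let $\underline t\le t$ be the time at which its block begins. On any leftover interval, set $u_t=v_t=0$ and $\underline t=0$. Then $f=w^TH_1$, where
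$$H_t=h_0+\int_0^tv_s\,\sigma(u_s^TH_{\underline s})\,ds .$$

Define the Picard iterates by $\phi^0_t=0$ and
$$H^k_t=h_0+\int_0^tv_s\phi^k_s\,ds,\qquad\phi^{k+1}_t=\sigma(u_t^TH^k_{\underline t}).$$
By induction, $\|H^k_t-H_t\|\le C(\rho t)^{k+1}/(k+1)!$ on the cube. We can therefore choose $K=\lceil CJ/\log J\rceil$ so that, for every network,
$$\|f-w^TH^K_1\|_\infty\le\gamma_J/\sqrt{|X|}. \tag{7}$$

From now on, $A\lessapprox B$ means $A\le C^KJ^CB$. This factor is $2^{o(J)}$, and its constants never depend on $k$.

For a set $\Theta$ of networks, let
$$\mathcal H^k(\Theta)=\{u^TH^k_t:\ \text{networks in }\Theta,\ \|u\|\le1,\ t\in[0,1]\}.$$
Let $\mathcal C^{k+1}(\Theta)$ be the absolutely convex hull of $\sigma(\mathcal H^k(\Theta))$, and let $\mathcal C^0(\Theta)=\{0\}$. Then $\phi^k_t\in\mathcal C^k(\Theta)$ for every network in $\Theta$. By Lemma 10 and induction, all functions in $\mathcal H^k$ and $\mathcal C^k$ satisfy $\|\cdot\|_*\lessapprox1$ for $k\le K$.

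### B.5 Proof of Proposition 8

For $k=0,\dots,K$, we construct nested partitions of the set of all networks. Each cell $\Theta$ at stage $k$ carries a weight $W$ such that
$$\|W\|_2\le1+k\Gamma,\qquad\mathsf G_W(R_j\mathcal C^k(\Theta))\le b_k+\Gamma\gamma_j\quad(0\le j\le J), \tag{8}$$
where $b_0=0$ and $b_{k+1}=Cb_k+CJ\Gamma\gamma_J$. The number $\Gamma\lessapprox1$ is fixed by estimates below that do not use (8).

At stage $0$, take a single cell and $W\equiv1$. Now let $\Theta$ be a cell at stage $k<K$, and write $\mathcal C=\mathcal C^k(\Theta)$.

**Step 1: recording the main directions of the stream.** For a network in $\Theta$ and a dyadic interval $I\subset[0,1]$, put $H_I=\int_Iv_s\phi^k_s\,ds$. Let $z_{I,1},\dots,z_{I,D}$ be orthonormal eigenvectors of $\int_Iv_sv_s^T\,ds$, in decreasing order of eigenvalue. Define
$$r(j,I)=\min\{D,\ \lfloor2^{d(J-j)}|I|\rfloor\}.$$

Record the functions $\Delta_j(z_{I,p}^TH_I)$, for all $j\le J$, all $I$ and all $p\le r(j,I)$, to sup-norm accuracy $2^{-CJ}$. For each $j$ there are at most $(dJ+1)2^{d(J-j)}$ of them. Each lies in a space of dimension at most $(d+1)2^{dj}$ and has sup norm $\lessapprox1$. By the volume bound, the records split $\Theta$ into at most $\exp(CJ^32^{dJ})$ cells. These are the cells of stage $k+1$.

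Fix one such cell $\Theta'$ and a reference network in it. We mark the quantities of the reference network with a bar.

Let $g=u^TH^k_t\in\mathcal H^k(\Theta')$. Write $[0,t)$ as a disjoint union of dyadic intervals $I$, at most one of each length. Then
$$g\in u^Th_0+\sum_{j\le J}\sum_I\Delta_j(u^TH_I)+\rho R_J\mathcal C .$$

For each pair $(j,I)$, split $u=u'+u''$, where $u'=\sum_{p\le r(j,I)}a_pz_{I,p}$ is the projection on the recorded directions. If $u''\ne0$, the eigenvalues of the other directions are at most $\rho^2|I|/(r(j,I)+1)\le\rho^22^{-d(J-j)}$. By Cauchy–Schwarz,
$$\int_I|u''^Tv_s|\,ds\le\rho\,|I|^{1/2}\,2^{-d(J-j)/2}.$$
Also $\sum_I|I|^{1/2}\le4$.

The term $\Delta_j(u'^TH_I)$ agrees, up to the recording error, with $\Delta_j(u_{j,I}^T\bar H_I)$, where $u_{j,I}=\sum_pa_p\bar z_{I,p}$ has norm at most $1$. We obtain a decomposition $g=g^\flat+g^\sharp$, which we fix for each $g$, with
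$$g^\flat=u^Th_0+\sum_{j\le J}\ \sum_{I:\,|I|\ge2^{-dJ}}\Delta_j(u_{j,I}^T\bar H_I), \tag{9}$$
$$g^\sharp\in\mathcal Z:=\rho R_J\mathcal C+4\rho\sum_{j\le J}2^{-d(J-j)/2}\Delta_j\mathcal C+\big\{f:\|f\|_\infty\le\gamma_J/\sqrt{|X|}\big\}.$$
The last set absorbs the recording errors if the constant in $2^{-CJ}$ is large enough. The sum (9) has $O(J^2)$ terms, and $O(J)$ bits specify its intervals.

By (8), $\mathsf G_W(\Delta_j\mathcal C)\le2b_k+C\Gamma\gamma_j$ for $j\ge1$. For $j=0$ the same bound holds once $\Gamma$ is large enough, because $\Delta_0$ has rank $d+1$ and $\gamma_0=1$. Since $d\ge3$, we have $2^{-d(J-j)/2}\gamma_j\le\gamma_J$. Therefore
$$\mathsf G_W(\mathcal Z)\le Cb_k+CJ\Gamma\gamma_J. \tag{10}$$

**Step 2: covering what can be read from the reference network.** If $\alpha=1$, keep $W'=W\equiv1$. If $\alpha=\frac32$, let
$$W_0=1+\sum_{j\le J}2^{3j/2}\Big(\int_0^1|\Delta_j\bar\phi^k_s|^2\,ds\Big)^{1/2}.$$
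Lemma 11 gives $\|W_0\|_2\lessapprox1$. Let $W'$ be the sum of $W$ and a weight that dominates $W_0$ and has $L^2$ norm at most $2\|W_0\|_2$. This gives the first part of (8) at stage $k+1$.

For both values of $\alpha$, we have pointwise
$$\Big(\int_0^1|\Delta_j\bar\phi^k_s|^2\,ds\Big)^{1/2}\lessapprox2^{-\alpha j}W'. \tag{11}$$
For $\alpha=1$ this is the sup-norm bound of Lemma 11.

Fix $j$, $I$ and $m$. As $u$ ranges over the unit ball, the functions $s\mapsto1_I(s)u^T\bar v_s$ form an ellipsoid in $L^2[0,1]$. Its Gaussian width is at most $(\int_I\|\bar v_s\|^2ds)^{1/2}\le\rho$. Sudakov's inequality splits it into $2^m$ parts of diameter $C/\sqrt m$.

On each part, apply the dual Sudakov inequality to the map $a\mapsto\frac1{W'}\int a(s)\Delta_j\bar\phi^k_s\,ds$, using (11). We conclude that the set $\{\Delta_j(u^T\bar H_I):\|u\|\le1\}$ splits into at most $2^{2m}$ parts, within each of which any two functions $F,F'$ satisfy
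$$|F-F'|\lessapprox\frac{2^{-\alpha j}}{m}\,W'\quad\text{on }X. \tag{12}$$

**Step 3: passing through the ReLU.** Fix $j\le J$. We apply Lemma 9 with the weight $W'$ and
$$\mathcal H=\mathcal H^k(\Theta'),\qquad S(g)=R_j\sigma(g),\qquad Z(g)=g^\sharp .$$
By Lemma 11, $\|S(g)\|_{W'}\le\|S(g)\|_2\lessapprox2^{-3j/2}\le\gamma_j$. We verify (5) with $\beta\lessapprox1$ and $\Lambda\lessapprox\gamma_j$. Fix $m\le2|X|$.

*Case 1: $D\le2^{\kappa_\alpha j}$.* If $m<D$, the trivial partition works, because $2^{-3j/2}\le\gamma_j/\sqrt m$. If $m\ge D$, record the intervals and the vectors in (9) accurately enough to determine $g^\flat$ within $\gamma_j/\sqrt m$ in sup norm. This takes at most $J^CD\le J^Cm$ bits. Inequality (5) then follows from (4), since $\sigma$ is $1$-Lipschitz.

*Case 2: $D>2^{\kappa_\alpha j}$.* Let $i=\lfloor j/(d-1+\alpha)\rfloor$. For each $g$, record three things:

1. the union $A$ of the $m$ cubes $Q\in\mathcal D_i$ with the largest values of $\|1_QS(g)\|_2$, or of all cubes if there are fewer than $m$;
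2. the function $\Pi_ig^\flat$ on $A$, to accuracy $2^{-\alpha i}/m$;
3. the intervals in (9) and, for each term of (9) at a scale greater than $i$, its part in (12).

This takes at most $J^Cm$ bits. The terms of (9) at scales greater than $i$ sum to $R_ig^\flat$. So two functions $g,g'$ with the same record satisfy
$$|g^\flat-g'^\flat|\le\eta W'\ \text{ on }A,\qquad\text{where }\eta\lessapprox2^{-\alpha i}/m .$$

Put $F=S(g)-S(g')$ and $z=|g^\sharp-g'^\sharp|+E_j|g^\sharp-g'^\sharp|$. The set $A$ is a union of cubes of $\mathcal D_j$, and $E_jW'\le4W'$. Hence $|F|\le C\eta W'+Cz$ on $A$. According to which of these two terms is larger, we get $F^2/W'\le C\eta|F|+Cz^2/W'$ on $A$. By (4),
$$\|1_AF\|_{W'}^2\le C\eta\|F\|_1+C\|g^\sharp-g'^\sharp\|_{W'}^2 .$$
Lemma 11 gives $\|F\|_1\lessapprox4^{-j}$.

Outside $A$, we use that a nonnegative sequence with its $m$ largest terms removed has $\ell^2$ norm at most $m^{-1/2}$ times its original $\ell^1$ norm. By (6), applied to both $\sigma(g)$ and $\sigma(g')$,
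$$\|1_{A^c}F\|_{W'}\le\|1_{A^c}F\|_2\lessapprox m^{-1/2}\,2^{-3j/2+i(d-1)/2}.$$
Thus (5) holds with
$$\Lambda\lessapprox2^{-j-\alpha i/2}+2^{-3j/2+i(d-1)/2}\le C\,2^{-3j/2+\kappa_\alpha j/2}=C\gamma_j .$$

In both cases Lemma 9 gives, for a suitable $\Gamma\lessapprox1$,
$$\mathsf G_{W'}(R_j\mathcal C^{k+1}(\Theta'))\le C\,\mathsf G_{W'}(\mathcal Z)+\Gamma\gamma_j .$$
Since $W'\ge W$, the bound (10) applies to $\mathsf G_{W'}(\mathcal Z)$. This proves (8) at stage $k+1$.

**Step 4: the last stage.** At stage $K$ there are at most $\exp(CJ^42^{dJ})$ cells. The recursion for $b_k$ has a constant multiplier, so $b_K\lessapprox\gamma_J$. For a network in a cell $\Theta$, we have $R_J(w^TH^K_1)\in\rho R_J\mathcal C^K(\Theta)$. Combining (7) and (8) proves the proposition. ∎

### B.6 From Proposition 8 to entropy numbers

Let $X$ be the set of centers of $\mathcal D_{(d+2)J}$. In each part $\mathcal F'$, record $\Pi_Jf$ to accuracy $2^{-(d+2)J}$, which takes $CJ2^{dJ}$ bits. Then apply Sudakov's inequality to $R_J\mathcal F'$ with $m=2^{dJ}$.

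In total we obtain at most $2^{CJ^42^{dJ}}$ sets, each of diameter at most $2^{o(J)}2^{-dJ/2}\gamma_J$. By (4), this diameter is in $L^1(\nu)$ when $\alpha=\frac32$. It is in $L^2(\nu)$ when $\alpha=1$.

All functions in the class are $e^\rho$-Lipschitz. Passing from $\nu$ to Lebesgue measure therefore changes distances by at most $C2^{-(d+2)J}$, which is negligible.

Take the largest $J$ with $CJ^42^{dJ}\le N$. Then $2^{dJ}=N^{1-o(1)}$, and the two upper bounds of Theorem 2 follow. Bounded values of $N$ are covered by the uniform bound on the class. ∎

## Appendix C. Proof of Theorem 4

**Part (a).** Choose an integer $N\asymp n\delta_n^2$. A direct calculation gives $\varepsilon_N\asymp\sqrt{N/n}\asymp\delta_n$.

For the lower bound, multiply the functions of Proposition 6 by a small constant, by scaling $w$. The Kullback–Leibler divergence between any two of the resulting models is $\frac n2\|f-f'\|_2^2\le N/10$. The functions remain $c\delta_n$ apart in $L^1$, so Fano's inequality gives the claim.

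For the upper bound we use Yatracos's minimum distance method [21]. Take an $L^1$ net $\{f_a\}$ with $2^N$ elements and radius $N^{o(1)}\varepsilon_N$. Let $\mathcal S=\{\operatorname{sign}(f_a-f_b)\}$. Choose the element $\hat f$ of the net that minimizes $\max_{s\in\mathcal S}|\int\hat fs-\frac1n\sum_iy_is(x_i)|$. The triangle inequality gives
$$\|\hat f-f^*\|_1\le3\min_a\|f_a-f^*\|_1+2\max_{s\in\mathcal S}\Big|\frac1n\sum_iy_is(x_i)-\int f^*s\Big|.$$
The last maximum is over at most $4^N$ sub-Gaussian averages, so its mean is at most $C\sqrt{N/n}$.

**Part (b).** Write $\delta=\bar\delta_n$ and choose $J$ with $2^{dJ}\asymp n\delta^2$. With $\alpha=1$, we have $\gamma_J\asymp\sqrt n\,\delta^2$ and $cn^{1/3}\le2^{dJ}\le Cn^{1/2}$.

For large $n$, the sample has at most $2^{d(d+2)J}$ points and is regular with probability at least $1-1/n$. To see this, apply Bernstein's inequality to the entries of the empirical Gram matrix of an orthonormal affine basis on each cube, and take a union bound.

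Let $\mathcal G=\{\lambda(f-f^*):f\in\mathcal F_{L,D},\ 0\le\lambda\le1\}$, and let $\|\cdot\|_n$ be the empirical $L^2$ norm. Put
$$Y(t)=\sup_{g\in\mathcal G,\ \|g\|_n\le t}\Big|\frac1n\sum_i\xi_ig(x_i)\Big| .$$
Fix a regular sample and restrict $f$ to one part from Proposition 8. Splitting $g=\Pi_Jg+R_Jg$ bounds the mean of the supremum by $n^{-1/2}(Ct2^{dJ/2}+2^{o(J)}\gamma_J)$. Here we also used that $f^*$ lies in some part. The supremum is $t/\sqrt n$-Lipschitz in $\xi$. By Gaussian concentration, maximizing over the parts adds at most $CtJ^22^{dJ/2}/\sqrt n$. Hence
$$\mathbb E_\xi Y(t)\le n^{o(1)}(\delta t+\delta^2)\qquad\text{for all }t>0. \tag{13}$$
Irregular samples contribute at most $C/n\le C\delta^2$ to the expectations below.

Let $\hat g=\hat f-f^*$. Near-optimality gives $\|\hat g\|_n^2\le\frac2n\sum_i\xi_i\hat g(x_i)+\frac1n$. If $\|\hat g\|_n>\delta$, rescaling $\hat g$ to empirical norm $\delta$ shows that $\|\hat g\|_n\le2Y(\delta)/\delta+C\delta$. Therefore $\mathbb E\|\hat g\|_n\le n^{o(1)}\delta$.

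To pass to the population norm, fix $t\ge\delta$ and let
$$T=\sup_{g\in\mathcal G,\ \|g\|_2\le t}\big|\|g\|_n^2-\|g\|_2^2\big| .$$
The functions in this supremum are uniformly bounded and satisfy $\|g\|_n^2\le t^2+T$. Use symmetrization, the contraction principle, and the comparison of Rademacher with Gaussian averages [18, Ch. 4]. Together with (13), they give
$$\mathbb ET\le n^{o(1)}\big(\delta\sqrt{t^2+\mathbb ET}+\delta^2\big),$$
and so $\mathbb ET\le n^{o(1)}\delta t$.

If $\|\hat g\|_2>t$ and $T\le t^2/2$, rescaling $\hat g$ to population norm $t$ shows that $\|\hat g\|_n>t/2$. Markov's inequality now gives $\mathbb P(\|\hat g\|_2>t)\le n^{o(1)}\delta/t$. Integrating over $\delta\le t\le C$ finishes the proof. ∎

## Appendix D. Proof of Proposition 5

Let $\omega=\lceil n^{1/(d+4)}\rceil$ and $a=c\,\omega^{-2}$. Draw $k$ uniformly from $\{1,\dots,\omega\}^d$ and $\varphi$ uniformly from $[0,2\pi]$. Put $e(x)=\cos(2\pi k\cdot x+\varphi)$ and $f^*=ae$.

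This is a ridge function whose profile and first two derivatives are bounded by a small constant. By Taylor's formula with integral remainder, it is a uniform limit of members of $\mathcal F_{1,D}$. By Fatou's lemma, it suffices to bound the average risk on these targets from below.

Fix the inputs and a point $x$. Let $R$ be the mean of $|\hat f(x)-f^*(x)|$ over $k$, $\varphi$ and the noise, and let $\beta=(\beta_i(x))_{i\le n}$. Symmetry of the noise gives $R\ge\sqrt{2/\pi}\,\|\beta\|$.

Let $\Phi(z)=\frac12\mathbb E_k\cos(2\pi k\cdot z)$, so that $\mathbb E[e(x)e(x')]=\Phi(x'-x)$. Put $s^2=\sum_i\Phi(x_i-x)^2$. Since $|e|\le1$,
$$R\ge\mathbb E\big[(f^*(x)-\hat f(x))e(x)\big]=\frac a2-a\sum_i\Phi(x_i-x)\beta_i(x)\ge\frac a2-as\|\beta\| .$$
The two bounds together give $R\ge a/(2+4as)$.

Orthogonality of the cosines gives $\mathbb Es^2\le n\omega^{-d}$, so $a\,\mathbb Es\le C$. By Jensen's inequality, the mean of $R$ over the inputs is at least $ca$. Integrating over $x$ proves the claim. ∎
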